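# Counting the Iterations of Decentralized ADMM for Nonparametric Quantile Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked agents that fit a common quantile function need to communicate only until their estimates reach the accuracy of the pooled estimator. Chang, Wang, Lian and Zhou (2026) prove that a gradient-adjusted ADMM algorithm (GADMM) converges linearly to that estimator, which leaves the required number of iterations undetermined. We analyse the statistical risk of the algorithm directly, as the excess check loss averaged over agents. Under an explicit sample-size condition, the risk of the running average is at most a bias term plus an effective dimension, formed from the spectra of the kernel and the graph, divided by the total sample size $N$. Under a regularity condition on these spectra, we prove a matching lower bound for the second term. For kernel eigenvalues of order $k^{-\alpha}$, $\alpha\neq2$, and targets in the unit ball of the kernel space, we deduce how long it takes to attain and keep the pooled rate on a long cycle of $m$ agents. With regularization $\lambda=N^{-\alpha/(\alpha+1)}$, a small enough bandwidth $h$, and the best tuning allowed by the usual step-size restriction, GADMM takes order
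$$
(h\lambda)^{-1}+m\min\{m,N^{1/(\alpha+1)}\}^{\max(\alpha/2-1,\,0)}
$$
iterations, even with one observation per agent. Classical ADMM needs only the second term. The lower bound also applies to the unaveraged iterates. For $\alpha<2$ and Gaussian errors, no protocol improves on classical ADMM in order, even if it may exchange raw data.

## 1 Introduction

When observations are held by agents that can contact only their neighbours, each iteration of a learning algorithm costs a round of communication. The relevant measure of efficiency is then the number of rounds after which the agents predict as well as an estimator that sees all the data. Our interest is in this number for nonparametric quantile regression (QR). Chang et al. (2026) recently combined convolution smoothing with shared random features (RFs) to turn kernel QR into a smooth consensus problem. They solve it by GADMM, a linearized alternating direction method of multipliers of the type introduced by Ling et al. (2015).

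Their theory bounds the statistical error of the consensus estimator and, separately, the optimization error for fixed data. The second bound certifies a constant-factor reduction only after at least order $\kappa^2$ iterations, where the condition number $\kappa$ is typically of order $(h\lambda)^{-1}$. It also depends on the spectral gap of the graph. Two questions remain. How much sooner do the agents become statistically accurate? Which features of the kernel and the network prevent further improvement?

To answer these questions, we show that $T$ iterations with linearization parameter $c$ and penalty parameter $\gamma$ act as two regularizers. One is a ridge penalty of size $c/T$, and the other is a graph Laplacian penalty of size $\gamma T$. The variance is governed by the effective dimension of the doubly penalized problem. For the lower bound, we show that the algorithm must fit the noise in those directions, and that it cannot do so without incurring risk. Both arguments treat the nonlinear recursion itself, and neither requires the local Hessians to be close to one another.

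The resulting iteration counts have a phase transition. On a cycle, classical ADMM needs order $m$ iterations when $\alpha<2$, which is the time a message takes to cross the network. For $\alpha>2$ and $m\le N^{1/(\alpha+1)}$ it needs order $m^{\alpha/2}$, and a complete graph needs just as many. In that range the smoothness of the kernel determines the count, and the spectral gap does not.

These results connect two lines of work. Optimization theory bounds the iterations needed to solve the consensus problem for arbitrary data (Makhdoumi and Ozdaglar, 2017; Scaman et al., 2017; Li and Lin, 2020) or for similar local data (Tian et al., 2022; and, with a server, Lee et al., 2017; Hendrikx et al., 2020). In the statistical literature, the closest studies are Richards and Rebeschini (2019) and Richards et al. (2020). They obtain optimal rates for decentralized gradient descent with the squared loss when the local samples are large relative to the network. Transient times and refined topology effects have been studied for stochastic gradient methods (Pu et al., 2022; Vogels et al., 2022; Yuan et al., 2023; Takezawa et al., 2026), and Berthier et al. (2020) replace the spectral gap by the spectral dimension in gossip averaging. We know of no earlier two-sided risk bounds for decentralized ADMM in nonparametric regression.

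Several of our tools are borrowed. Lemma 1 is the standard ergodic inequality for primal–dual methods (He and Yuan, 2012; Chambolle and Pock, 2016). Complexities involving a Laplacian penalty appear in multi-task learning (Wang et al., 2018; Yousefi et al., 2018). We use offset Rademacher processes as in Liang et al. (2015), and we bound risk from below through the gain in empirical fit, in the spirit of Chatterjee (2014).

Section 2 sets out the problem and the algorithms. Section 3 states the results and compares them with existing guarantees. The supplementary material that follows contains all proofs.

*Notation.* Write $[m]=\{1,\ldots,m\}$. The symbol $\|\cdot\|_2$ denotes the Euclidean norm of a vector or the $L^2(\mathbb P_X)$ norm of a function. Unless stated otherwise, constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $\tau$ and the constants in the conditions assumed. The value of $C$ may vary between occurrences.

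## 2 ADMM for Quantile Regression over Networks

### 2.1 Problem Formulation

Let $G$ be a connected undirected graph on $m\ge2$ agents. Its Laplacian $\boldsymbol\Lambda$ has eigenvalues $0=\sigma_1<\sigma_2\le\cdots\le\sigma_m$. Agent $j$ holds $n\ge1$ observations indexed by $\mathcal D_j$, and all $N=mn$ observations are independent copies of
$$
y=f^\star(\mathbf x)+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid\mathbf x)=\tau\in(0,1).
$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(\mathbf x,\mathbf x')=\mathbb E_{\boldsymbol\omega}\{\phi(\mathbf x,\boldsymbol\omega)\phi(\mathbf x',\boldsymbol\omega)\}$. Its integral operator $\mathcal T$ has eigenpairs $(\mu_k,e_k)$. The agents share the RF vector $\boldsymbol\phi(\mathbf x)=L^{-1/2}(\phi(\mathbf x,\boldsymbol\omega_l))_{l\in[L]}$, where the $\boldsymbol\omega_l$ are i.i.d. and independent of the data. All risks below are conditional on this draw.

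Let $\rho_\tau$ be the check loss and $\rho_{\tau,h}(u)=\int\rho_\tau(u+hz)K(z)\,\mathrm dz$ its smoothed version. The local objective is
$$
\widehat{\mathcal L}_j(\boldsymbol\beta_j)=\frac1n\sum_{i\in\mathcal D_j}\rho_{\tau,h}\big(y_i-\boldsymbol\beta_j^\top\boldsymbol\phi(\mathbf x_i)\big)+\lambda\|\boldsymbol\beta_j\|_2^2 .
$$

### 2.2 Gradient-adjusted and Exact Updates

Starting from $\boldsymbol\beta_j^{(0)}=\mathbf v_j^{(0)}=\mathbf 0$, the agents compute
$$
\begin{aligned}
\boldsymbol\beta_j^{(t)}&=\boldsymbol\beta_j^{(t-1)}-\frac1c\Big\{\mathbf g_j^{(t)}+\gamma\sum_{k\sim j}\big(\boldsymbol\beta_j^{(t-1)}-\boldsymbol\beta_k^{(t-1)}\big)+\mathbf v_j^{(t-1)}\Big\},\\
\mathbf v_j^{(t)}&=\mathbf v_j^{(t-1)}+\gamma\sum_{k\sim j}\big(\boldsymbol\beta_j^{(t)}-\boldsymbol\beta_k^{(t)}\big),
\end{aligned}\tag{1}
$$
where the sums run over the neighbours of $j$. We treat two versions together.

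(a) **GADMM** takes $\mathbf g_j^{(t)}=\nabla\widehat{\mathcal L}_j(\boldsymbol\beta_j^{(t-1)})$ with $h>0$. This is Algorithm 1 of Chang et al. (2026). Put $M=\sup_zK(z)/h+2\lambda$.

(b) **ADMM** takes $\mathbf g_j^{(t)}\in\partial\widehat{\mathcal L}_j(\boldsymbol\beta_j^{(t)})$, which amounts to an exact local minimization and permits $h=0$. Put $M=0$. On a regular graph, setting $c$ to $2\gamma$ times the degree gives classical decentralized ADMM.

Throughout, the tuning is *admissible*, meaning that $\gamma>0$ and $c\ge\gamma\sigma_m+M$.

Write $f_j^{(t)}=\boldsymbol\phi^\top\boldsymbol\beta_j^{(t)}$. The running average $\bar f_j^{(T)}=T^{-1}\sum_{t=1}^Tf_j^{(t)}$ requires no extra communication. With $\mathcal E(f)=\mathbb E\{\rho_\tau(y-f(\mathbf x))-\rho_\tau(y-f^\star(\mathbf x))\}$, the risks of the average and of the iterate are
$$
\mathcal R_T=\frac1m\sum_{j=1}^m\mathbb E\,\mathcal E(\bar f_j^{(T)}),\qquad
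\mathcal R_T^{\rm it}=\frac1m\sum_{j=1}^m\mathbb E\,\mathcal E(f_j^{(T)}).
$$

### 2.3 A Joint Effective Dimension

Let $\boldsymbol\Sigma=\mathbb E\{\boldsymbol\phi(\mathbf x)\boldsymbol\phi(\mathbf x)^\top\}$ and $\widetilde{\mathcal N}(s)=\operatorname{Tr}\{\boldsymbol\Sigma(\boldsymbol\Sigma+s\mathbf I)^{-1}\}$. For a horizon $T$, define
$$
\nu=\lambda+\frac cT,\qquad \eta=\gamma T,\qquad
\mathcal J_T=\mathcal J(\nu,\eta)=\sum_{l=1}^m\widetilde{\mathcal N}(\nu+\eta\sigma_l).
$$
The term $l=1$ is the effective dimension of the pooled problem. The remaining terms count the directions in which the agents still disagree. The corresponding bias is
$$
\mathcal B_T=\min_{\mathbf b\in\mathbb R^L}\big\{\|\boldsymbol\phi^\top\mathbf b-f^\star\|_2^2+\nu\|\mathbf b\|_2^2\big\}+h^4 .
$$
We also use the nondecreasing function $V(u)=u\,\mathcal J(u\nu,u\eta)$, for which $V(1)=\mathcal J_T$.

## 3 Theoretical Analysis

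### 3.1 Statistical Analysis of the Iterates

The first three conditions are those of Chang et al. (2026), with the features rescaled.

**Condition 1.** $\sup_{\mathbf x,\boldsymbol\omega}|\phi(\mathbf x,\boldsymbol\omega)|\le1$.

**Condition 2** (Conditional density)**.** The density of $\varepsilon$ given $\mathbf x$ is at most $\bar f$, is at least $\underline f>0$ on a fixed interval $[-M_1,M_1]$, and has a continuous derivative bounded in absolute value by $l_0$.

**Condition 3** (Smoothing kernel)**.** $K$ is a bounded, continuous, symmetric density with second moment $\kappa_2<\infty$.

No moment of the response is needed. Condition 2 gives
$$
\mathcal E(f)\asymp\mathbb E\,\psi\big(f(\mathbf x)-f^\star(\mathbf x)\big),\qquad \psi(u)=\min(u^2,|u|).\tag{2}
$$
Our lower bounds therefore hold for the squared $L^2$ error as well. When $\|f^\star\|_\infty\le1$, the upper bounds hold for the squared $L^2$ error of the estimate truncated to $[-1,1]$.

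The sample-size condition is
$$
\nu\le1,\qquad n\min\big\{m\nu,\ \nu+\sqrt{\nu\eta}\big\}\ge C_0\log^2(e/\nu).\tag{3}
$$
It does not force $n$ to be large.

**Theorem 1.** *Under Conditions 1–3, there are constants $h_0,C_0>0$ such that, on every connected graph, $h\le h_0$ and (3) imply*
$$
\mathcal R_T\lesssim\mathcal B_T+\frac{\mathcal J_T}N .
$$

**Theorem 2.** *Under Conditions 1–3 and $h\le h_0$, there is a constant $C_1>1$ with the following property. Suppose that $0<a<1<A$ satisfy*
$$
V(A)\ge C_1V(1),\qquad V(a)\le\frac{V(1)}{C_1A^2},\tag{4}
$$
*and that (3) holds with $C_0$ sufficiently large in terms of $a$ and $A$. Then*
$$
\mathcal R_T\ge\frac aC\,\frac{\mathcal J_T}N-C\mathcal B_T .
$$

Theorem 2 holds for each target and each error distribution separately. Requirement (4) says that $\mathcal J_T$ comes mainly from directions whose curvature is comparable to their penalty. We verify it next for polynomial spectra.

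**Condition 4.** $\mu_k\asymp k^{-\alpha}$ for some $\alpha>1$.

From now on, $\sup_{f^\star}$ ranges over $\|f^\star\|_{\mathcal H}\le1$, with the law of $(\mathbf x,\varepsilon)$ fixed. This is the source condition of Chang et al. (2026) with $r=1/2$.

**Theorem 3.** *Under Conditions 1–4, there are constants $\delta_0,\theta,C_0>0$ as follows. Let $0<\lambda\le\delta_0$, $h^4\le\delta_0\lambda$ and $L\ge\lambda^{-1}\log^3(1/\lambda)$. With probability at least $1-\lambda$ over the RFs, for every connected graph and every $(c,\gamma,T)$ satisfying $\nu\le\delta_0$ and (3),*
$$
\sup_{f^\star}\mathcal R_T\lesssim\nu+\frac{\mathcal J_T}N,\qquad
\mathcal J_T\asymp\sum_{l=1}^m\min\big\{(\nu+\eta\sigma_l)^{-1/\alpha},(\nu+\eta\sigma_l)^{-1}\big\}.
$$
*Suppose in addition that* (a) *$\eta\sigma_m\le\delta_0$, or* (b) *$G$ is a cycle, or* (c) *$\mathcal J_T\le\delta_0N\nu$. Then*
$$
\sup_{f^\star}\mathcal R_T\gtrsim\nu+\frac{\mathcal J_T}N
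\qquad\text{and}\qquad
\max_{\theta T<t\le T}\ \sup_{f^\star}\mathcal R_t^{\rm it}\gtrsim\nu+\frac{\mathcal J_T}N .
$$

In case (a), the worst-case risk is thus of exact order $\nu+N^{-1}\sum_l(\nu+\gamma T\sigma_l)^{-1/\alpha}$ on an arbitrary graph. The entire Laplacian spectrum enters, through a power set by the kernel.

### 3.2 The Number of Iterations over Networks

Take $\lambda=N^{-\alpha/(\alpha+1)}$, so that the pooled rate is of order $\lambda$. For a constant $D$, define the *transient time*
$$
T_D=\min\Big\{T\ge1:\ \sup_{f^\star}\mathcal R_t\le D\lambda\ \text{ for all }t\ge T\Big\}.
$$
Define $T_D^{\rm it}$ in the same way from $\mathcal R_t^{\rm it}$.

**Theorem 4.** *Assume Conditions 1–4, let $h$ and $L$ be as in Theorem 3, and work on the event of that theorem. Consider either of the following cases.*

(a) *$G$ is a cycle, $\alpha\ne2$, and $\omega=m\min\{m,N^{1/(\alpha+1)}\}^{\max(\alpha/2-1,\,0)}$.*

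(b) *$\sigma_l/\sigma_m\asymp\{(l-1)/m\}^{2/d}$ for $l\ge2$, where $d\in[1,\infty]$ is fixed and $\alpha d\ne2$, and $\omega=m^{\max(1/d,\,\alpha/2)}\le\lambda^{-1/2}$.*

*For every sufficiently large constant $D$, all $m\ge m_0(D)$ and all admissible $(c,\gamma)$,*
$$
T_D\asymp\frac c\lambda+\frac{\lambda\omega^2}{\gamma\sigma_m},\qquad
T_D^{\rm it}\gtrsim\frac c\lambda+\frac{\lambda\omega^2}{\gamma\sigma_m},
$$
*with constants that may depend on $D$ but not on $n$. Consequently,*
$$
\min_{c,\gamma}T_D\asymp\frac M\lambda+\omega,
$$
*and this order is attained at $\gamma=\lambda\omega/\sigma_m$ and $c\asymp\gamma\sigma_m+M$. Moreover, for $\alpha\neq2$, every connected graph on $m\ge m_0(D)$ agents has $T_D\lesssim c/\lambda+\lambda\omega^2/\gamma$, with $\omega$ as in* (a).

Case (a) allows every $n\ge1$. Case (b) includes $d$-dimensional grids and, with $d=\infty$, expanders and complete graphs. Within its range, all networks with $\alpha d>2$ have optimal transient times of the same order.

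The next statement is the usual minimax bound, applied to the data that can reach an agent in $T$ rounds.

**Proposition 1.** *Assume Conditions 1 and 4. Let $\varepsilon$ be independent of $\mathbf x$ and normal, with variance one and $\tau$-quantile zero. On a cycle, any protocol with $T\ge1$ rounds of communication between neighbours has worst-case risk $\gtrsim(nT)^{-\alpha/(\alpha+1)}$, whatever its messages contain. It therefore needs $T\gtrsim m$ to reach risk $D\lambda$ for a fixed $D$.*

For $\alpha<2$, averaged classical ADMM is thus order-optimal on the cycle among all protocols. So is averaged GADMM when $m\gtrsim(h\lambda)^{-1}$.

### 3.3 Comparison with Existing Guarantees

Table 1 summarizes the cycle with $\alpha<2$. The first four rows concern optimization error, whereas ours use independent sampling and stop at statistical accuracy. This is why the last row can lie below the worst-case bound $m\sqrt\kappa$. For the first row, the contraction parameter in Theorem 2 of Chang et al. (2026) is at most $16\lambda^2/M_\beta^2$, where $M_\beta$ is their smoothness constant.

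**Table 1.** Rounds on a cycle for $\alpha<2$, with $\kappa=(h\lambda)^{-1}$. Logarithms are omitted in the first four rows.

| Method | Analysis | Rounds |
|---|---|---|
| GADMM | Chang et al. (2026) | no better than $\kappa^2$ |
| EXTRA | Li and Lin (2020) | $\kappa+m^2$ |
| Accelerated dual method | Scaman et al. (2017) | $m\sqrt\kappa$ |
| Accelerated method, Hessian dissimilarity $\delta$ | Tian et al. (2022) | $m(1+\sqrt{\delta/\lambda})$ |
| Averaged GADMM | Theorem 4 | $\kappa+m$, exact order |
| Averaged ADMM | Theorem 4 | $m$, exact order |

Three questions remain open. Our upper bounds concern the running average, and we have no matching upper bound for the last iterate. The term $\mathcal B_T$ does not exploit source exponents $r>1/2$. The communication-enhanced variant of Chang et al. (2026) is not covered.

## Supplementary Material

We stack local vectors in $\mathbb R^{mL}$ and put $\langle\mathbf u,\mathbf v\rangle=\mathbf u^\top\mathbf v/m$, $\|\mathbf u\|^2=\langle\mathbf u,\mathbf u\rangle$ and $\|\mathbf u\|_{\mathbf A}^2=\langle\mathbf u,\mathbf A\mathbf u\rangle$. On this space, $\boldsymbol\Lambda$ and $\boldsymbol\Sigma$ stand for $\boldsymbol\Lambda\otimes\mathbf I_L$ and $\mathbf I_m\otimes\boldsymbol\Sigma$. Set
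$$
\mathbf P=c\mathbf I-\gamma\boldsymbol\Lambda\succeq M\mathbf I,\qquad \mathbf Q=\nu\mathbf I+\eta\boldsymbol\Lambda .
$$
For $i\in\mathcal D_j$, let $\mathbf z_i$ have $\boldsymbol\phi(\mathbf x_i)$ in block $j$ and zeros elsewhere. The function $\ell_i(u)=\rho_{\tau,h}(\varepsilon_i-u)-\rho_{\tau,h}(\varepsilon_i)$ is convex and 1-Lipschitz. Define
$$
\widehat R(\boldsymbol\beta)=\frac1N\sum_{i=1}^N\ell_i\big(\mathbf z_i^\top\boldsymbol\beta-f^\star(\mathbf x_i)\big),\qquad
\Psi(\boldsymbol\Delta)=\frac1m\sum_{j=1}^m\mathbb E_{\mathbf x}\,\psi\big(\boldsymbol\phi(\mathbf x)^\top\boldsymbol\Delta_j\big),
$$
together with $R=\mathbb E\widehat R$ and $\widehat F=\widehat R+\lambda\|\cdot\|^2$.

### A Auxiliary Lemmas

**Lemma 1.** *Let $\mathbf s^{(t)}=\sum_{k=1}^t\boldsymbol\beta^{(k)}$ and $\bar{\boldsymbol\beta}^{(t)}=\mathbf s^{(t)}/t$. For every $\mathbf b\in\mathbb R^{mL}$,*
$$
t\{\widehat F(\bar{\boldsymbol\beta}^{(t)})-\widehat F(\mathbf b)\}+\frac12\|\boldsymbol\beta^{(t)}-\mathbf b\|_{\mathbf P}^2+\frac\gamma2\|\mathbf s^{(t)}\|_{\boldsymbol\Lambda}^2
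\le\frac c2\|\mathbf b\|^2+\gamma\sum_{k=1}^t\langle\boldsymbol\Lambda\mathbf s^{(k)},\mathbf b\rangle .
$$

*Proof.* Since $\mathbf v^{(k)}=\gamma\boldsymbol\Lambda\mathbf s^{(k)}$, recursion (1) reads $\mathbf g^{(k)}=-\mathbf P(\boldsymbol\beta^{(k)}-\boldsymbol\beta^{(k-1)})-\gamma\boldsymbol\Lambda\mathbf s^{(k)}$. Convexity, together with $M$-smoothness in the case of GADMM, gives
$$
\widehat F(\boldsymbol\beta^{(k)})-\widehat F(\mathbf b)\le\langle\mathbf g^{(k)},\boldsymbol\beta^{(k)}-\mathbf b\rangle+\frac M2\|\boldsymbol\beta^{(k)}-\boldsymbol\beta^{(k-1)}\|^2 .
$$
Substitute for $\mathbf g^{(k)}$, and use $\mathbf P\succeq M\mathbf I$ and $\boldsymbol\beta^{(k)}=\mathbf s^{(k)}-\mathbf s^{(k-1)}$. The right side is at most
$$
\frac12\big(\|\boldsymbol\beta^{(k-1)}-\mathbf b\|_{\mathbf P}^2-\|\boldsymbol\beta^{(k)}-\mathbf b\|_{\mathbf P}^2\big)
+\frac\gamma2\big(\|\mathbf s^{(k-1)}\|_{\boldsymbol\Lambda}^2-\|\mathbf s^{(k)}\|_{\boldsymbol\Lambda}^2\big)
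+\gamma\langle\boldsymbol\Lambda\mathbf s^{(k)},\mathbf b\rangle .
$$
Sum over $k$ and apply Jensen's inequality. ∎

**Lemma 2.** *The $m\times m$ Laplacian of a connected graph satisfies, for $s,\eta>0$,*
$$
[(s\mathbf I+\eta\boldsymbol\Lambda)^{-1}]_{jj}\le\min\Big\{\frac1s,\ \frac1{ms}+\frac1{\sqrt{s\eta}}\Big\},\qquad
\sigma_l\ge\Big(\frac{l-1}{2m}\Big)^2 .
$$

*Proof.* Given $\mathbf u\in\mathbb R^m$, join $j$ by a simple path to a vertex $k$ minimizing $u_k^2$. Telescoping the squares along the path and applying Cauchy–Schwarz gives
$$
u_j^2\le\frac{\|\mathbf u\|_2^2}m+2\|\mathbf u\|_2(\mathbf u^\top\boldsymbol\Lambda\mathbf u)^{1/2}
\le\Big(\frac1{ms}+\frac1{\sqrt{s\eta}}\Big)\mathbf u^\top(s\mathbf I+\eta\boldsymbol\Lambda)\mathbf u .
$$
This proves the first claim, the bound $1/s$ being immediate. For $l\ge2$, take the trace with $s=\sigma_l$ and $\eta=1$ to obtain $1+(l-1)/2\le1+m\sqrt{\sigma_l}$. ∎

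In particular, (3) implies
$$
\zeta:=\frac1n\max_j[(\nu\mathbf I+\eta\boldsymbol\Lambda)^{-1}]_{jj}\le\frac3{C_0\log^2(e/\nu)} .\tag{5}
$$

**Lemma 3.** *Fix $\mathbf b$ and $0<q\le p$, and let*
$$
Z_{p,q}=\sup_{\boldsymbol\Delta}\big\{(R-\widehat R)(\mathbf b+\boldsymbol\Delta)-(R-\widehat R)(\mathbf b)-p\Psi(\boldsymbol\Delta)-q\|\boldsymbol\Delta\|_{\mathbf Q}^2\big\}.
$$
*If (3) holds with $C_0$ large enough in terms of $p$ and $q$, then $\mathbb EZ_{p,q}\le CV(q/p)/(qN)$ for an absolute constant $C$.*

*Proof.* We use symmetrization, followed by the contraction inequality with an arbitrary offset (Meir and Zhang, 2003). The latter says that replacing 1-Lipschitz functions by the identity in a Rademacher sum cannot decrease the expected supremum of that sum plus the offset. Hence
$$
\mathbb EZ_{p,q}\le\mathbb E\sup_{\boldsymbol\Delta}\big\{\langle\boldsymbol\xi,\boldsymbol\Delta\rangle-p\Psi(\boldsymbol\Delta)-q\|\boldsymbol\Delta\|_{\mathbf Q}^2\big\},\qquad
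\boldsymbol\xi=\frac2n\sum_ir_i\mathbf z_i,
$$
where the $r_i$ are independent random signs.

Put $\mathbf H=p\boldsymbol\Sigma+q\mathbf Q$, $\mathbf w=\mathbf H^{-1}\boldsymbol\xi$, $W_j=\boldsymbol\phi(\mathbf x)^\top\mathbf w_j$ and $U_j=\boldsymbol\phi(\mathbf x)^\top\boldsymbol\Delta_j$. Then
$$
\langle\boldsymbol\xi,\boldsymbol\Delta\rangle=\frac pm\sum_j\mathbb E_{\mathbf x}(W_jU_j)+q\langle\mathbf w,\mathbf Q\boldsymbol\Delta\rangle .
$$
For real numbers, $WU\le\psi(U)+W^2/4+|WU|\,1\{|W|>1\}$. Also $|U_j|\le\|\boldsymbol\Delta_j\|_2$ and $\mathbf Q\succeq\nu\mathbf I$. By Young's inequality, the supremum is therefore at most
$$
\frac12\|\mathbf w\|_{\mathbf H}^2+\frac{p^2}{2q\nu m}\sum_j\mathbb E_{\mathbf x}\big[W_j^21\{|W_j|>1\}\big].\tag{6}
$$
For the first term, $\mathbb E\|\mathbf w\|_{\mathbf H}^2=4\operatorname{Tr}(\mathbf H^{-1}\boldsymbol\Sigma)/N=4V(q/p)/(qN)$.

For the second, fix $j$ and $\mathbf x$. Since $\mathbf H^{-1}\preceq(q\mathbf Q)^{-1}$, the variable $W_j$ is a sum of independent symmetric terms bounded by $2\zeta/q$, and its variance $v$ is at most $4\zeta/(pq)$. We may assume $\zeta\le1$. Take $s=q/(2\sqrt\zeta)$. The inequality $\cosh y\le1+y^2$ on $[-1,1]$ gives
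$$
\mathbb E\cosh(sW_j)\le e^{s^2v}\le1+2s^2v .
$$
As $y^2\le Ce^{-y/2}(\cosh y-1)$ for $y\ge0$, it follows that $\mathbb E[W_j^21\{|W_j|>1\}]\le Cve^{-s/2}$.

The average of $pv$ over $j$ and $\mathbf x$ is at most $\mathbb E\|\mathbf w\|_{\mathbf H}^2$. Thus the second term of (6) has expectation at most $C\{p/(q\nu)\}e^{-s/2}\,\mathbb E\|\mathbf w\|_{\mathbf H}^2$. By (5), $e^{-s/2}\le q\nu/p$ once $C_0$ is large. ∎

### B Proof of Theorem 1

Let $S_{\mathbf x}(u)=\mathbb E\{\ell_i(u)\mid\mathbf x_i=\mathbf x\}$, and let $Y$ have density $K$, independently of the data. Then $S_{\mathbf x}'(u)=\mathbb P(\varepsilon+hY\le u\mid\mathbf x)-\tau$. Conditions 2 and 3 give $|S_{\mathbf x}'(0)|\le l_0\kappa_2h^2/2$ and $0\le S_{\mathbf x}''\le\bar f$. If $h_0$ is small, they also give $S_{\mathbf x}''\ge\underline f/2$ on $[-M_1/2,M_1/2]$. Decreasing $h_0$ if necessary, we obtain a constant $\delta_1>0$ with
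$$
8\delta_1\psi(u)-Ch^4\le S_{\mathbf x}(u)\le C(u^2+h^4).\tag{7}
$$

Fix a deterministic $\mathbf b_0\in\mathbb R^L$ and let $\mathbf b$ consist of $m$ copies of it, so that $\boldsymbol\Lambda\mathbf b=\mathbf 0$. Put $\bar u=\boldsymbol\phi^\top\mathbf b_0-f^\star$ and $\mathcal B=\|\bar u\|_2^2+\nu\|\mathbf b\|^2+h^4$. Since $\psi(u+v)\le4\psi(u)+4\psi(v)$, (7) yields
$$
R(\mathbf b+\boldsymbol\Delta)-R(\mathbf b)\ge2\delta_1\Psi(\boldsymbol\Delta)-C\mathcal B\qquad\text{for all }\boldsymbol\Delta.\tag{8}
$$

For $0\le t\le T$, define
$$
E_t=\frac1{2T}\big(\|\boldsymbol\beta^{(t)}-\mathbf b\|_{\mathbf P}^2+\gamma\|\mathbf s^{(t)}\|_{\boldsymbol\Lambda}^2\big),\qquad
E_*=\max_{0\le t\le T}E_t,\qquad
\boldsymbol\Delta^{(t)}=\frac{\mathbf s^{(t)}-t\mathbf b}T .
$$
For $t\ge1$,
$$
c\|\boldsymbol\beta^{(t)}-\mathbf b\|^2=\|\boldsymbol\beta^{(t)}-\mathbf b\|_{\mathbf P}^2+\gamma\|\mathbf s^{(t)}-\mathbf s^{(t-1)}\|_{\boldsymbol\Lambda}^2\le10TE_* .
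$$
Hence $(c/T)\|\boldsymbol\Delta^{(t)}\|^2\le10E_*$. Also $\eta\|\boldsymbol\Delta^{(t)}\|_{\boldsymbol\Lambda}^2\le2E_*$, so that
$$
\|\boldsymbol\Delta^{(t)}\|_{\mathbf Q}^2\le\lambda\|\boldsymbol\Delta^{(t)}\|^2+12E_* .\tag{9}
$$

The point $\mathbf b+\boldsymbol\Delta^{(t)}$ is the convex combination of $\bar{\boldsymbol\beta}^{(t)}$ and $\mathbf b$ with weights $t/T$ and $1-t/T$. Lemma 1 therefore gives $\widehat F(\mathbf b+\boldsymbol\Delta^{(t)})-\widehat F(\mathbf b)+E_t\le c\|\mathbf b\|^2/(2T)$, which also holds for $t=0$. Expanding the ridge term,
$$
\widehat R(\mathbf b+\boldsymbol\Delta^{(t)})-\widehat R(\mathbf b)+\frac\lambda2\|\boldsymbol\Delta^{(t)}\|^2+E_t\le2\nu\|\mathbf b\|^2 .
$$
Take $p=\delta_1$ and $q=\min(\delta_1,1/24)$. By (8), (9) and the definition of $Z_{p,q}$,
$$
\delta_1\Psi(\boldsymbol\Delta^{(t)})+\frac\lambda4\|\boldsymbol\Delta^{(t)}\|^2+E_t\le\frac{E_*}2+Z_{p,q}+C\mathcal B .
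$$
Maximizing over $t$ shows that $E_*\le2Z_{p,q}+C\mathcal B$.

Now put $t=T$ and write $\boldsymbol\Delta=\boldsymbol\Delta^{(T)}=\bar{\boldsymbol\beta}^{(T)}-\mathbf b$. Lemma 3 and the monotonicity of $V$ give a constant $C_2\ge1$ such that
$$
\mathbb E\big\{\Psi(\boldsymbol\Delta)+\|\boldsymbol\Delta\|_{\mathbf Q}^2+E_*\big\}\le C_2\Big(\mathcal B+\frac{\mathcal J_T}N\Big).\tag{10}
$$
By (2), $\mathcal R_T\lesssim\mathbb E\Psi(\boldsymbol\Delta)+\|\bar u\|_2^2$. Minimizing over $\mathbf b_0$ completes the proof. ∎

### C Proof of Theorem 2

Keep the notation of Section B, with $\mathbf b_0$ chosen so that $\mathcal B=\mathcal B_T$. We may assume $\mathcal J_T>0$. We bound the expected gain in empirical fit,
$$
\mathcal G=\mathbb E\{\widehat R(\mathbf b)-\widehat R(\bar{\boldsymbol\beta}^{(T)})\},
$$
first from below and then from above.

*Step 1: a comparator that fits the noise.* The variable $\chi_i=1\{\varepsilon_i\le0\}-\tau$ has conditional mean zero and conditional variance $\tau(1-\tau)$. For a constant $\vartheta\in(0,1]$, put
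$$
\mathbf H=\boldsymbol\Sigma+A\mathbf Q,\qquad
\mathbf w=-\frac\vartheta n\sum_i\chi_i\mathbf H^{-1}\mathbf z_i,\qquad
\pi_i=\frac1n\mathbf z_i^\top\mathbf H^{-1}\mathbf z_i\le\zeta\le1 .
$$
Direct calculation gives
$$
\sum_i\mathbb E\pi_i=\frac{V(A)}A,\qquad
A\,\mathbb E\|\mathbf w\|_{\mathbf Q}^2\le\mathbb E\|\mathbf w\|_{\mathbf H}^2\le\frac{\vartheta^2V(A)}{AN}.\tag{11}
$$
Write $\mathbf z_i^\top\mathbf w=U_i-\vartheta\pi_i\chi_i$. The variable $U_i$ does not involve $\varepsilon_i$, and
$$
\mathbb E(U_i^2\mid\mathbf x_i)\le\frac{\vartheta^2}n\mathbf z_i^\top\mathbf H^{-1}\boldsymbol\Sigma\mathbf H^{-1}\mathbf z_i\le\vartheta^2\pi_i .
$$

Let $u_i=\bar u(\mathbf x_i)+U_i$. By convexity,
$$
\ell_i(u_i-\vartheta\pi_i\chi_i)-\ell_i(u_i)\le-\vartheta\pi_i\chi_i\,\ell_i'(u_i-\vartheta\pi_i\chi_i).
$$
Any subgradient satisfies $|\ell_i'(u)-\chi_i|\le\mathbb P_Y(|\varepsilon_i|\le|u|+h|Y|)$. Integrating over $\varepsilon_i$ with all other variables fixed, we obtain
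$$
\mathbb E_{\varepsilon_i}\{\chi_i\ell_i'(u_i-\vartheta\pi_i\chi_i)\}\ge\tau(1-\tau)-2\bar f\big(|u_i|+\vartheta\pi_i+h\sqrt{\kappa_2}\big).
$$
We may assume $2\bar fh_0\sqrt{\kappa_2}\le\tau(1-\tau)/2$. By (7), $\mathbb E_{\varepsilon_i}\{\ell_i(u_i)-\ell_i(\bar u(\mathbf x_i))\}\le C(u_i^2+h^4)$. Adding these bounds and averaging over $i$ gives
$$
\mathbb E\{\widehat R(\mathbf b+\mathbf w)-\widehat R(\mathbf b)\}\le-\Big\{\frac{\tau(1-\tau)}2\vartheta-C\vartheta^2\Big\}\frac{V(A)}{AN}+C\mathcal B.\tag{12}
$$

*Step 2: the algorithm fits nearly as well.* Lemma 1 holds for every realization of the data, so it applies to the random comparator $\mathbf b+\mathbf w$, whose blocks differ across agents. For $k\le T$,
$$
\gamma\langle\boldsymbol\Lambda\mathbf s^{(k)},\mathbf b+\mathbf w\rangle\le\sqrt{2E_*}\,\|\mathbf w\|_{\mathbf Q}\le\frac{E_*}A+\frac A2\|\mathbf w\|_{\mathbf Q}^2 .
$$
Consequently,
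$$
\widehat R(\bar{\boldsymbol\beta}^{(T)})\le\widehat R(\mathbf b+\mathbf w)+2\nu\|\mathbf b\|^2+3A\|\mathbf w\|_{\mathbf Q}^2+\frac{E_*}A .
$$
Take expectations, use (10)–(12), and fix $\vartheta$ small, independently of $A$. For a constant $\delta_2>0$, this yields
$$
\mathcal G\ge\frac{\delta_2V(A)-C_2V(1)}{AN}-C\mathcal B\ge\frac{\mathcal J_T}{AN}-C\mathcal B,\tag{13}
$$
where the last step uses (4) with $C_1\ge(C_2+1)/\delta_2$.

*Step 3: fitting the noise forces risk.* Take $q=1/(4C_2A)$ and $p=q/a$. By (8),
$$
\mathcal G\le\mathbb EZ_{p,q}+p\,\mathbb E\Psi(\boldsymbol\Delta)+q\,\mathbb E\|\boldsymbol\Delta\|_{\mathbf Q}^2+C\mathcal B .
$$
If $C_1$ is large, Lemma 3 and (4) give $\mathbb EZ_{p,q}\le CC_2AV(a)/N\le\mathcal J_T/(4AN)$. By (10), the third term is at most $\mathcal J_T/(4AN)+\mathcal B$. Comparison with (13) gives
$$
\mathbb E\Psi(\boldsymbol\Delta)\ge2C_2\,a\,\frac{\mathcal J_T}N-CaA\,\mathcal B .
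$$
Since $aV(1)\le V(a)$, (4) implies $aA\le1$. Finally, $\mathbb E\Psi(\boldsymbol\Delta)\lesssim\mathcal R_T+\mathcal B$ by (2). ∎

### D Proof of Theorem 3

*Step 1: the random features.* Let $\widetilde{\mathcal T}$ be the integral operator of the RF kernel, which has the same nonzero eigenvalues as $\boldsymbol\Sigma$. We use the operator Bernstein inequality (Minsker, 2017) as in Rudi and Rosasco (2017): for $0<s\le\mu_1$,
$$
\mathbb P\Big\{\big\|(\mathcal T+s)^{-1/2}(\widetilde{\mathcal T}-\mathcal T)(\mathcal T+s)^{-1/2}\big\|>\tfrac12\Big\}\le Cs^{-1}e^{-Ls/C}.
$$
Apply this at $\lambda_0=\lambda/\log(1/\lambda)$, for which $L\lambda_0\ge\log^2(1/\lambda)$. For small $\delta_0$, with probability at least $1-\lambda/2$,
$$
\tfrac12(\mathcal T+s)\preceq\widetilde{\mathcal T}+s\preceq\tfrac32(\mathcal T+s)\qquad\text{for all }s\ge\lambda_0.\tag{14}
$$

On this event, $\widetilde{\mathcal N}(s)\asymp\operatorname{Tr}\{\widetilde{\mathcal T}(\mathcal T+s)^{-1}\}$. The latter trace is an average of $L$ independent variables in $[0,1/s]$, with mean $\sum_k\mu_k/(\mu_k+s)\asymp s^{-1/\alpha}$ for $s\le2$. Apply Chernoff's inequality at the points $2^i\lambda_0\le2$. Monotonicity covers the intermediate values, and $\widetilde{\mathcal N}(s)\asymp\widetilde{\mathcal N}(1)/s$ for $s\ge1$. Thus, outside a further event of probability $\lambda/2$,
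$$
\widetilde{\mathcal N}(s)\asymp\min(s^{-1/\alpha},s^{-1})\qquad\text{for all }s\ge\lambda_0.\tag{15}
$$
This gives the stated order of $\mathcal J_T$. By (14), $\mathcal B_T=\nu\langle f^\star,(\widetilde{\mathcal T}+\nu)^{-1}f^\star\rangle_{L^2}+h^4\le3\nu$. The upper bound now follows from Theorem 1.

*Step 2: regularity of $V$.* In case (a), (15) gives $V(u)\asymp u^{1-1/\alpha}V(1)$ for $1/\log(1/\lambda)\le u\le1/(2\delta_0)$.

In case (b), $\sigma_l\asymp\{(l-1)/m\}^2$, and so $\mathcal J(\nu,\eta)\asymp\widetilde{\mathcal N}(\nu)+m\int_0^1\widetilde{\mathcal N}(\nu+\eta z^2)\,\mathrm dz$. Put $\bar\eta=\max(\eta,\nu)$. For $\lambda_0\le\nu\le1$, integration gives
$$
\mathcal J(\nu,\eta)\asymp\nu^{-1/\alpha}+\frac m{\sqrt{\bar\eta}}\times
\begin{cases}
\nu^{1/2-1/\alpha},&\alpha<2,\\
\log\{e\min(\bar\eta,1)/\nu\},&\alpha=2,\\
\min(\bar\eta,1)^{1/2-1/\alpha},&\alpha>2.
\end{cases}\tag{16}
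$$

Let $\varkappa=\min(1-1/\alpha,1/3)$. In both cases, on the same range of $u$,
$$
V(u)\lesssim u^{\varkappa}V(1)\ \text{ for }u\le1,\qquad V(u)\gtrsim u^{\varkappa}V(1)\ \text{ for }u\ge1.\tag{17}
$$
The implicit constants do not depend on $\delta_0$. We can therefore fix $A$ and then $a$ so that (4) holds for all sufficiently small $\delta_0$.

*Step 3: the running average.* Let $\epsilon=1/(96C_2)$. Suppose first that $\mathcal J_T/N>\epsilon\nu$, which excludes case (c) when $\delta_0\le\epsilon$. Take $f^\star=0$. Then $\mathcal B_T=h^4\le\delta_0\nu$, and Theorem 2 gives $\mathcal R_T\gtrsim\mathcal J_T/N$ for small $\delta_0$.

Suppose instead that $\mathcal J_T/N\le\epsilon\nu$. Choose $k$ with $\epsilon\nu\lesssim\mu_k\le\epsilon\nu$. For small $\delta_0$, we have $\mu_k\ge\lambda_0$. Take $f^\star=\sqrt{\mu_k}\,e_k$, so that $\|f^\star\|_\infty\le\|f^\star\|_{\mathcal H}=1$. Inequality (10) with $\mathbf b=\mathbf 0$ gives
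$$
\mathbb E\|\bar{\boldsymbol\beta}^{(T)}\|^2\le3C_2\epsilon=1/32 .
$$
Hence a uniformly chosen agent $j$ has $\|\bar{\boldsymbol\beta}_j^{(T)}\|_2\le1/4$ with probability at least $1/2$. On that event, (14) gives
$$
|\langle\bar f_j^{(T)},e_k\rangle_{L^2}|\le\tfrac14\langle e_k,\widetilde{\mathcal T}e_k\rangle_{L^2}^{1/2}\le\tfrac12\sqrt{\mu_k}.
$$
Thus $\|\bar f_j^{(T)}-f^\star\|_2^2\ge\mu_k/4$, while $\|\bar f_j^{(T)}-f^\star\|_\infty\le2$. By (2), $\mathcal R_T\gtrsim\nu$.

In either situation, we have found a target with
$$
\|f^\star\|_2^2\le\nu,\qquad \mathcal R_T\ge\delta_3(\nu+\mathcal J_T/N),\tag{18}
$$
where $\delta_3>0$ does not depend on $\delta_0$.

*Step 4: the iterates.* Keep this target and let $t_0=\lfloor\theta T\rfloor$. Convexity of $\mathcal E$ gives
$$
\mathcal R_T\le\frac{t_0}T\mathcal R_{t_0}+\max_{t_0<t\le T}\mathcal R_t^{\rm it},
$$
where the first term is absent if $t_0=0$. Otherwise $t_0\ge\theta T/2$, and (3) holds at horizon $t_0$ once $C_0$ and $1/\delta_0$ are large in terms of $\theta$. Theorem 1, with the bias evaluated at $\mathbf b=\mathbf 0$, then gives
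$$
\frac{t_0}T\mathcal R_{t_0}\le C\Big\{\theta\nu+\frac{V(\theta/2)}N\Big\}.
$$
In cases (a) and (b), $V(\theta/2)\lesssim\theta^\varkappa\mathcal J_T$ by (17). In case (c), $V(\theta/2)\le\mathcal J_T\le\delta_0N\nu$. Choose $\theta$ small, then $\delta_0$ small and $C_0$ large. The last display is then at most half the lower bound in (18), which proves the claim. ∎

### E Proof of Theorem 4

Put $\eta^\star=\lambda\omega^2/\sigma_m$ and $\varsigma=\min(1/2,1/\alpha)$, and note that $N\lambda=\lambda^{-1/\alpha}$.

*Step 1: two spectral estimates.* For every fixed $B\ge2$ and all large $m$,
$$
\mathcal J(\lambda,\eta^\star)\lesssim N\lambda,\qquad
\mathcal J(\lambda,2\eta^\star/B)\gtrsim B^{\varsigma}N\lambda,\tag{19}
$$
with constants independent of $B$. In case (a), both follow from (16). Indeed, $\eta^\star\asymp\lambda m^2$ if $\alpha<2$, and $\eta^\star\asymp\min(z^\alpha,z^2)$ with $z=m\lambda^{1/\alpha}$ if $\alpha>2$.

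In case (b), $\eta^\star\sigma_m\le1$. For $0<y\le1$, (15) therefore gives
$$
\frac{\mathcal J(\lambda,y\eta^\star)}{N\lambda}\asymp1+\sum_{l=1}^{m-1}\big\{1+y\omega^2(l/m)^{2/d}\big\}^{-1/\alpha}\lesssim y^{-1/\alpha}.\tag{20}
$$
This proves the first estimate. For the second, take $y=2/B$. If $\alpha d<2$, the first $\lfloor B^{d/2}\rfloor$ summands are of order one. If $\alpha d>2$, every summand is $\gtrsim B^{1/\alpha}/m$.

*Step 2: the sample-size condition.* We check (3) for large $m$ whenever $\lambda\le\nu\le2B\lambda$ and $\eta\ge\eta^\star/B$. In case (a), $\omega\ge m$, so $n\sqrt{\lambda\eta^\star}\ge N\lambda/2$. In case (b), $m^\alpha\lambda\le1$ gives $n\lambda\ge1$. As $\sigma_m\le m$,
$$
n\sqrt{\lambda\eta^\star}\ge n\lambda\,m^{(\alpha-1)/2}\ge(N\lambda)^{\min\{1,(\alpha-1)/2\}}.
$$
In both cases the left side of the second inequality in (3) grows as a positive power of $N$, and the right side is $O(\log^2N)$.

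*Step 3: the upper bound.* If $T\ge c/\lambda+\eta^\star/\gamma$, then $\nu\le2\lambda$ and $\eta\ge\eta^\star$. Theorem 3 and (19) give $\sup_{f^\star}\mathcal R_T\lesssim\lambda$. On an arbitrary connected graph, Lemma 2 bounds $\mathcal J$ by a constant multiple of its value on the cycle. The same argument therefore proves the last assertion of the theorem.

*Step 4: the lower bound.* Let $t^\circ=B^{-1}\max(c/\lambda,\eta^\star/\gamma)$. Admissibility gives $t^\circ\ge\omega/B\ge1$ for large $m$. Take $T=\lceil t^\circ\rceil\le2t^\circ$. Then $\nu\le2B\lambda$ and $\eta\ge\eta^\star/B$, so Step 2 applies, and $\nu\le\delta_0$ for large $m$.

Suppose that $c/\lambda\le\eta^\star/\gamma$, so that $\eta\le2\eta^\star/B$. The lower bounds of Theorem 3 apply, because either $G$ is a cycle or $\eta\sigma_m\le2/B\le\delta_0$ for large $B$. Since $\mathcal J(\nu,\eta)\ge(\lambda/\nu)\mathcal J(\lambda,\eta)$, (19) gives
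$$
\nu+\frac{\mathcal J_T}N\ge2\Big\{\frac{\lambda\mathcal J(\lambda,\eta)}N\Big\}^{1/2}\gtrsim B^{\varsigma/2}\lambda .
$$

Suppose instead that $c/\lambda>\eta^\star/\gamma$, so that $\nu\ge B\lambda/2$. The lower bounds again apply. Either $G$ is a cycle, or (20) gives $\mathcal J_T\le CB^{1/\alpha}N\lambda\le\delta_0N\nu$ for large $B$.

For $B$ large in terms of $D$, the worst-case risk thus exceeds $D\lambda$ for the average at time $T$ and for some iterate after time $\theta T$. Hence $T_D>T$ and $T_D^{\rm it}>\theta T$.

Finally, $c\ge\gamma\sigma_m+M$ implies $c/\lambda+\eta^\star/\gamma\ge M/\lambda+2\omega$. Equality holds at $\gamma=\lambda\omega/\sigma_m$ and $c=\gamma\sigma_m+M$. ∎

### F Proof of Proposition 1

After $T$ rounds, the output of an agent depends on at most $n'=n(2T+1)$ observations. Let $k_0=\lceil(n')^{1/(\alpha+1)}\rceil$, and put the uniform prior on the functions
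$$
f^\star=(\epsilon/n')^{1/2}\sum_{k\le k_0}s_ke_k,\qquad s_k\in\{-1,1\}.
$$
For a small constant $\epsilon$, these functions lie in the unit ball of $\mathcal H$. Changing one sign changes the law of the $n'$ observations by Kullback–Leibler divergence $2\epsilon$. Assouad's argument (Tsybakov, 2009, Chapter 2) bounds the Bayes squared $L^2$ risk of any estimator below by a constant multiple of $k_0/n'$. Apply this to each agent's output truncated to $[-1,1]$, use (2), and average over the agents. ∎
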